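\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\usetikzlibrary{automata}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{One Reward for Every Discount Factor:\\ The Minimax Blackwell Regret of State Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blackwell regret and distracting long horizon MDPs were introduced to show how hard it is to select a discount factor for a given reward [4]. We study the reverse problem: select one reward on states that works for every discount factor. We determine the minimax Blackwell regret of this problem up to an additive constant. In distracting MDPs of diameter $D$, with $R_{max}=1$, it lies between $D/(e-1)-5$ and $D/(e-1)$. The upper bound is attained by the negative distance to the goal plus a goal bonus of size $D/(e-1)$, although neither term alone has regret $O(D)$. The same reward reaches the goal within the same time bound under every mixture of geometric discounts, including hyperbolic discounting. We also quantify the value of partial knowledge of the initial state or of the discount factor. Finally, we show that recurring tasks are much harder than goal based ones: the fraction of the optimal gain that a state reward can always guarantee is $(1+o(1))/D$.
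\end{abstract}

\section{Introduction}

When an agent fails to finish its task, should we blame its reward or its discount factor? And can the reward be written so that the discount factor no longer matters? Denis [4] raises the first question for the CoastRunners boat, which circles instead of racing. The episode is usually attributed to a faulty reward, and he reads it as the effect of a myopic $\gamma$. He models it by \textit{distracting long horizon MDPs}, measures the damage by \textit{Blackwell regret}, argues that a suitable $\gamma$ is hard to select, and recommends rewarding the indicator of a goal.

This paper answers the second question. A designer who knows the environment scores each state. An agent then maximizes its discounted score, with a $\gamma$ that the designer does not know, and is judged by its Blackwell regret on the original task. In deterministic environments the negative distance to the goal solves this problem perfectly. In stochastic environments no score need do so, because the discount factor also sets the agent's attitude to risk. We show that the unavoidable regret is $D/(e-1)\approx0.582D$, up to an additive constant, whatever the number of states. The upper bound comes from an explicit reward, and the lower bound holds against all state rewards, however they are tailored to the MDP. We then treat non-geometric discounting, partially informed designers, and tasks without a final goal. All proofs are in the Appendix.

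\section{Background}

\subsection{Markov Decision Process}

An MDP $\M$ has a finite state space $\mathcal S$, a finite set of actions at each state, a transition kernel $p$ and a reward function. We write $P_af(s)=\sum_{s'}p(s'\vert s,a)f(s')$. Policies are deterministic and Markovian, and are stationary except when we discuss discount schedules. The \textit{diameter} $D$ is the maximum, over ordered pairs of distinct states, of the least expected time to travel from the first to the second.

Following [4], $\M$ is a \textit{distracting MDP} if $D<\infty$ is realized by a pair $(s_d,s_H)$, these two states have sure self-loops paying $r_d$ and $R_{max}$ with $0<r_d<R_{max}$, and all other rewards are zero. We set $R_{max}=1$ and call $g=s_H$ the \textit{goal}. A reward on states cannot separate two actions with the same transition law, so we assume that the paying loop is the only sure self-loop at $g$. A policy that always selects it at $g$ \textit{stays at $g$}.

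\subsection{Notation}

Let $\tau$ be the hitting time of $g$, and let $h(s)=\min_\pi\E^\pi_s\tau$ be the \textit{distance} to the goal. Then $h(g)=0$, and for $s\ne g$,
\begin{equation}\label{eq:h}
1\le h(s)\le D,\qquad \min_aP_ah(s)=h(s)-1 .
\end{equation}
Put $T^\pi(s)=\E^\pi_s\tau$ if $\pi$ stays at $g$, and $T^\pi=\infty$ otherwise. The \textit{delay} of $\pi$ at $s$ is $T^\pi(s)-h(s)$. We write $\eta=\gamma/(1-\gamma)$ for the horizon associated with $\gamma$.

\subsection{Optimality in MDPs}

Let $V^\pi_\alpha$ be the value of $\pi$ under the original reward and discount factor $\alpha$. There is a policy $\beta$ that is optimal for all $\alpha$ in some interval $[\gamma^*,1)$ [3, 13]. It is called Blackwell optimal, and we take $\gamma^*$ as small as possible. It also maximizes the gain, or long-run average reward. The \textit{Blackwell regret} [4] of a policy $\pi$ learned with discount factor $\gamma$ and started at $s$ is
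\begin{align*}
V^\beta_\alpha(s)-V^\pi_\alpha(s),\qquad \alpha=\max\{\gamma^*,\gamma\}.
\end{align*}
In [4] this is averaged over an initial distribution. We consider the worst initial state.

\section{Motivation for Selecting the Reward}

Why not simply select a large enough $\gamma$? Suppose that at a state $s_0$ the agent may take a sure path of $k$ steps to the goal, or repeatedly toss a coin that takes it there with probability $q$. For $\gamma\in(0,1)$ the coin is at least as good exactly when
\begin{equation}\label{eq:coin}
\frac{q\gamma}{1-(1-q)\gamma}\ge\gamma^k,\quad\text{that is,}\quad \frac1q\le\sum_{i=0}^{k-1}\gamma^{-i}.
\end{equation}
With $k=2$ and $q<1/2$ this gives $\gamma^*\ge q/(1-q)$, which approaches $1$ while the diameter stays bounded. Thus knowledge of $D$, $r_d$ and $R_{max}$ does not suffice to select $\gamma\ge\gamma^*$. (Corollary 3 of [4] asserts that it does. That is correct for deterministic transitions.)

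\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex]
\node[state] (x) at (0,0) {$x_\pm$};
\node[state] (y) at (2.8,1.2) {$y$};
\node[state] (z) at (2.8,-1.2) {$z$};
\node[state] (g) at (5.6,0) {$g$};
\draw[->] (x) -- (y);
\draw[->,dashed] (x) -- node[below left] {$0.5\pm0.1$} (z);
\draw[->,dashed] (x) -- node[above] {$0.5\mp0.1$} (g);
\draw[->] (y) -- node[above right] {$1/10$} (g);
\draw[->] (z) -- node[below right] {$1/20$} (g);
\end{tikzpicture}
\caption{\textbf{No score suits every $\gamma$.} At each of two states $x_+,x_-$ the agent moves to $y$ or takes the dashed lottery. Labels are probabilities. At $y$ and $z$ the agent remains in place until it jumps to $g$.}
\end{figure}

So consider changing the reward instead. In Figure 1 the route through $y$ takes 10 further steps on average, while the lottery takes 12 from $x_+$ and 8 from $x_-$. Charge $c(y)$ and $c(z)$ for each visit to $y$ and $z$, and nothing at $g$. An agent with $\gamma=0$ is sure to choose correctly at both states only if $0.4c(z)<c(y)<0.6c(z)$. But then $10c(y)<8c(z)$, so an agent with $\gamma$ near $1$ chooses wrongly at $x_-$. Some agent loses two steps. Can such losses compound along a trajectory, and how small can the designer keep their total?

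\section{State Rewards, Delay and Blackwell Regret}

\paragraph{Definition: State Rewards and Their Regret.}
A \textit{state reward} is a function $u:\mathcal S\to\mathbb R$ that pays $u(s')$ on each transition into $s'$. A policy is \textit{$(u,\gamma)$-optimal} if it maximizes the expected $\gamma$-discounted sum of these payments from every state. Let $\mathcal R(\M,u)$ be the supremum of the Blackwell regret in $\M$ over all $\gamma\in[0,1)$, all $(u,\gamma)$-optimal policies and all initial states. Define
\begin{align*}
\mathcal R(D)=\sup_{\M}\ \inf_u\ \mathcal R(\M,u),
\end{align*}
where $\M$ ranges over distracting MDPs of diameter at most $D$.

\paragraph{}
Ties must be counted against the designer, since a constant $u$ makes every policy optimal. The restriction to state rewards, as in [11, 14], models a designer who says how good each situation is and leaves the choice of actions to the agent. It is essential here. A designer who may reward actions can dictate $\beta$ by paying for its actions and no others.

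We will mostly work with delay. Small delay does not in general imply equally small Blackwell regret, since two hitting times with the same mean can have different discounted values. At the scale we need, however, nothing is lost.

\begin{lemma}\label{lem:regret}
In a distracting MDP of diameter $D$, suppose that $\pi$ has delay at most $D/(e-1)$ at $s$. Then $V^\beta_\alpha(s)-V^\pi_\alpha(s)\le D/(e-1)$ for all $\alpha\in[\gamma^*,1)$.
\end{lemma}

\section{Selecting One Reward for Every $\gamma$}

We begin with the two most familiar state rewards. The goal indicator makes an impatient agent gamble on long shots. The negative distance makes a patient agent accept long detours through states from which the goal could be reached quickly.

\begin{proposition}\label{prop:standard}
Let $D\ge4$ be an integer.
\begin{enumerate}
\item[(i)] For every $\gamma\in(0,1)$ there is a distracting MDP of diameter $D$ in which a $(\mathbf 1_{\{g\}},\gamma)$-optimal policy has $\max_sT^\pi(s)\ge\gamma^{-(D-2)}$.
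\item[(ii)] There is a distracting MDP of diameter $D$ in which, for some $\gamma$, a $(-h,\gamma)$-optimal policy has $\max_sT^\pi(s)\ge(D-1)\ln(D/2)$.
\end{enumerate}
\end{proposition}

The two errors pull in opposite directions, which suggests combining the two rewards. For a bonus $b>0$ let
\begin{align*}
u_b(s)=-h(s)-b\,\mathbf 1\{s\neq g\}.
\end{align*}
Our main result is that one choice of $b$ is minimax optimal among all state rewards, up to an additive constant.

\begin{theorem}[Minimax Blackwell Regret]\label{thm:main}
For every $D\ge1$,
\begin{align*}
\frac{D}{e-1}-5\ \le\ \mathcal R(D)\ \le\ \frac{D}{e-1}.
\end{align*}
More precisely, let $b=D/(e-1)$. In every distracting MDP of diameter $D$ and for every $\gamma\in[0,1)$, every $(u_b,\gamma)$-optimal policy is gain optimal, and has delay and Blackwell regret at most $b$ at every state.
\end{theorem}

In particular, every agent arrives within $\frac{e}{e-1}D\approx1.582D$ steps on average. The lower bound uses an MDP with $O(D)$ states and a long, slow path to the goal. To keep an impatient agent from gambling, the designer must make each state of this path attractive, and a patient agent then walks all of it.

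A second concern of [4] is that an $\epsilon$-optimal policy may be distracted forever, however small $\epsilon$ is. The proof of Theorem \ref{thm:main} shows that this cannot happen under $u_b$.

\begin{corollary}\label{cor:eps}
Let $b>0$ and $H=1/(1-\gamma)$. If $\pi$ is $\epsilon$-optimal at every state for the reward $u_b$ and the discount factor $\gamma$, and $\epsilon<H\min\{H,b\}$, then $\pi$ reaches $g$ with probability one.
\end{corollary}

\subsection{Discount Schedules}

An agent need not discount geometrically. Given a \textit{schedule} $\gamma_1,\gamma_2,\ldots\in[0,1]$, it may weight the payment of step $t\ge0$ by $\gamma_1\cdots\gamma_t$. It keeps these weights as time passes, so it is time consistent in the sense of [9]. We call a time-dependent policy optimal if, from every time $t$ and every state, it maximizes the remaining payments under the weights $1,\gamma_{t+1},\gamma_{t+1}\gamma_{t+2},\ldots$

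\begin{theorem}\label{thm:schedule}
In a distracting MDP of diameter $D$, let $b=D/(e-1)$ and let $\pi$ be optimal for $u_b$ under any schedule. Then $T^\pi\le\frac{2e}{e-1}D$. If the schedule is nondecreasing, then the delay of $\pi$ is at most $D/(e-1)$ at every state.
\end{theorem}

By the Cauchy--Schwarz inequality, weights of the form $\int\gamma^t\,d\nu(\gamma)$ have a nondecreasing schedule. The optimal constant therefore also covers an agent that averages its return over a random discount factor. This includes hyperbolic discounting and the gamma discounting of [16].

\subsection{The Value of Domain Knowledge}

Suppose first that the agent is known to start within distance $d$ of the goal. For $0<d\le D$, let $b(d,D)$ be the unique positive solution of
\begin{equation}\label{eq:b}
d+b=(D+b)\ln(1+d/b).
\end{equation}
It satisfies $b(D,D)=D/(e-1)$ and $\sqrt{dD}-d\le b(d,D)\le\sqrt{dD}$.

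\begin{theorem}\label{thm:near}
Let $0<d\le D$ and $b=b(d,D)$.
\begin{enumerate}
\item[(i)] In every distracting MDP of diameter $D$ and for every $\gamma$, every $(u_b,\gamma)$-optimal policy has delay at most $b$ at all states with $h(s)\le d$.
\item[(ii)] If $d\ge6$, there is a distracting MDP of diameter $D$ with the following property. For every state reward $u$ there are a $\gamma$ and a $(u,\gamma)$-optimal policy whose delay is at least $(1-4/d)b-2$ at some state with $h(s)\le d$.
\end{enumerate}
\end{theorem}

Thus the remote parts of the environment can cost about $\sqrt{dD}$ steps even when the goal is close by.

Suppose next that $\gamma$ is known to lie in an interval. The relevant measure of its length comes from
\begin{align*}
\theta(\gamma)=\frac{D\eta}{D+\eta}\in[0,D),
\end{align*}
which is within a factor of two of $\min\{\eta,D\}$.

\begin{theorem}\label{thm:interval}
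Let $D\ge3$, $0\le\gamma'<\gamma''<1$ and $\Theta=\theta(\gamma'')-\theta(\gamma')$. Every distracting MDP of diameter $D$ has a state reward whose optimal policies have delay at most $4\Theta$ at all states, for all $\gamma\in[\gamma',\gamma'']$. In some such MDP, every state reward has an optimal policy, at $\gamma'$ or at $\gamma''$, with delay at least $\Theta/36$ at some state.
\end{theorem}

A delay of order $D$ is therefore not an effect of extreme discount factors. For large $D$ it is already forced by the two values $0.9$ and $1-1/D$.

\subsection{Recurring Tasks}

Finally, suppose that the boat should complete laps forever. We allow any MDP of finite diameter whose original reward is a nonnegative state reward $r$. Let $\rho$ be its optimal gain.

\begin{theorem}\label{thm:laps}
If the diameter is $D$, there is a state reward $u$ such that, for every $\gamma$, every $(u,\gamma)$-optimal policy has gain at least $\rho/(D+2)$ under $r$ from every state. For every $D\ge2$ there is a three-state example with $\rho>0$ in which no state reward guarantees more than $\frac{D+1}{D^2-D+1}\rho$.
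\end{theorem}

In the example a lap can be completed in $D+1$ steps on average. Whatever the designer does, some agent needs at least $D^2-D+1$.

\section{Discussion and Related Work}

The closest work we know is [14]. It calls the smallest discount factor down to which a state reward still induces a target policy the \textit{subjective discount} of that reward. It searches for good rewards by a linear program that enforces the target at two discount factors, and evaluates them experimentally. Figure 1 shows that such a program can be infeasible. Our results say what can always be achieved once the target is relaxed. We know of no earlier minimax bound for this problem.

For a known discount factor, reward design is well understood. Potential-based shaping [10] preserves the optimal policies, [11] characterizes the state rewards that make a policy optimal, and [15] learns a surrogate reward for a given short horizon. The family $u_b$ is an instance of the same idea, since it has zero delay for the one agent with $\eta=b$. Our contribution is the analysis of all the other agents, together with the matching lower bound.

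The negative expected time to the goal is used as a reward in [6], where it is shown to yield shortest paths under additional assumptions. Proposition \ref{prop:standard} shows that in stochastic MDPs even the exact distance loses a logarithmic factor, which the bonus removes. [18] studies intermediate rewards for goal reaching. That discounting a goal reward encourages risk taking is known from [7].

Rewards that depend on transitions can be insensitive to $\gamma$. [17] rewards the decrease of a control Lyapunov function and gives a condition under which deterministic systems are stabilized at every discount factor. [8] tunes a progress reward so that an optimal velocity does not depend on the discount. Our upper bounds borrow from [12, 17] the use of a discounted value function as a Lyapunov function. A separate line of work keeps the reward fixed and bounds Blackwell thresholds in terms of the size and arithmetic of the data [1, 5]. Our bounds depend on the diameter alone.

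Theorems \ref{thm:main} and \ref{thm:laps} give a precise form to the preference of [4] for goal based problems, while Proposition \ref{prop:standard} shows that the goal indicator is a poor way to encode them. Our designer knows $h$, but the bounds on $T^\pi$ use only $h(g)=0$, $0\le h\le D$ and $\min_aP_ah\le h-1$ off the goal. They therefore hold with $h$ replaced by the hitting time of any reference policy that reaches $g$, and $D$ by its maximum. We have not determined the best constant for arbitrary schedules in Theorem \ref{thm:schedule}, nor the best constants in Theorem \ref{thm:interval}.

\section{References}
{\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

[1] Allamigeon, X., Gaubert, S., Grand-Cl\'ement, J., Katz, R.: Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295 (2026)

[2] Bartlett, P., Tewari, A.: REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. In: UAI (2009)

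[3] Blackwell, D.: Discrete dynamic programming. Annals of Mathematical Statistics 33, 719--726 (1962)

[4] Denis, N.: Issues concerning realizability of Blackwell optimal policies in reinforcement learning. arXiv:1905.08293 (2019)

[5] Grand-Cl\'ement, J., Petrik, M.: Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor. In: NeurIPS (2023)

[6] Hartikainen, K., Geng, X., Haarnoja, T., Levine, S.: Dynamical distance learning for semi-supervised and unsupervised skill discovery. In: ICLR (2020)

[7] Koenig, S., Liu, Y.: The interaction of representations and planning objectives for decision-theoretic planning tasks. Journal of Experimental and Theoretical Artificial Intelligence 14, 303--326 (2002)

[8] Kwiatkowski, A., Kalogeiton, V., Pettr\'e, J., Cani, M.-P.: Reward function design for crowd simulation via reinforcement learning. arXiv:2309.12841 (2023)

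[9] Lattimore, T., Hutter, M.: Time consistent discounting. arXiv:1107.5528 (2011)

[10] Ng, A., Harada, D., Russell, S.: Policy invariance under reward transformations: Theory and application to reward shaping. In: ICML (1999)

[11] Ng, A., Russell, S.: Algorithms for inverse reinforcement learning. In: ICML (2000)

[12] Postoyan, R., Bu\c{s}oniu, L., Ne\v{s}i\'c, D., Daafouz, J.: Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. IEEE Transactions on Automatic Control 62, 2736--2749 (2017)

[13] Puterman, M.: Markov Decision Processes: Discrete Stochastic Dynamic Programming. Wiley (1994)

[14] Sowerby, H., Zhou, Z., Littman, M.: Designing rewards for fast learning. arXiv:2205.15400 (2022)

[15] Tessler, C., Mannor, S.: Reward tweaking: Maximizing the total reward while planning for short horizons. arXiv:2002.03327 (2020)

[16] Weitzman, M.: Gamma discounting. American Economic Review 91, 260--271 (2001)

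[17] Westenbroek, T., Casta\~neda, F., Agrawal, A., Sastry, S., Sreenath, K.: Lyapunov design for robust and efficient robotic reinforcement learning. arXiv:2208.06721 (2022)

[18] Zhai, Y., Baek, C., Zhou, Z., Jiao, J., Ma, Y.: Computational benefits of intermediate rewards for goal-reaching policy learning. arXiv:2107.03961 (2021)
\par}

\section{Appendix}

\paragraph{Conventions.}
Given a state reward $u$, put $c=u(g)-u$, and let $U_\gamma$ be the unique solution of
\begin{align*}
U_\gamma=c+\gamma\min_aP_aU_\gamma .
\end{align*}
A policy is $(u,\gamma)$-optimal if and only if it selects a minimizer of $P_aU_\gamma(s)$ at every $s$. This includes $\gamma=0$, where $U_0=c$. If an optimal policy stays at $g$, then $U_\gamma(g)=0$.

We use the standard \textit{drift bound}. If $F_0,\dots,F_N\ge0$, and the action $a$ used at each time $t<N$ and state $s\ne g$ satisfies $P_aF_{t+1}(s)\le F_t(s)-1$, then $\E_s\min\{\tau,N\}\le F_0(s)$.

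For the lower bounds we describe only a \textit{core}, consisting of a goal $g$ and other states with their actions, such that $h\le D-1$. It is completed to a distracting MDP as follows. Add a state $s_d$ with its paying loop and, for each other state, an action that moves there with probability $1/D$ and otherwise remains at $s_d$. Give $g$ its paying loop and, for each other state, an action that moves there surely. The least travel time from $s_d$ to any other state is $D$. From a core state $s$ it is at most $h(s)+1\le D$. So the diameter is $D$ and is realized by $(s_d,g)$, and $h$ is unchanged on the core.

\paragraph{Two Lemmas for the Upper Bounds.}
Fix $b>0$, and put $K=D+b$ and $c=-u_b$. Let $U\ge0$ be a function with $U(g)=0$. We call $(A,B)$ an \textit{envelope} of $U$ if $A>0$, $0\le B\le bA$ and $U\le Ah+B$. The associated \textit{level function} is
\begin{align*}
Y=b+\frac{U-B}{A},\qquad\text{so that}\quad 0\le Y\le h+b\le K .
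\end{align*}

\begin{lemma}\label{lem:step}
Let $U'$ have an envelope $(A',B')$ with $A'\le K$ and level function $Y'$. Let $\gamma\in[0,1]$ and
\begin{align*}
U=c+\gamma\min_aP_aU',\qquad \hat A=1+\gamma A',\qquad \hat B=b+\gamma(B'-A').
\end{align*}
Let $s\ne g$, and let $a$ minimize $P_aU'(s)$.
\begin{enumerate}
\item[(i)] (Impatient step.) If $\hat B\ge0$, then $(\hat A,\hat B)$ is an envelope of $U$, and its level function satisfies
\begin{align*}
P_aY'(s)\le Y(s)-1.
\end{align*}
\item[(ii)] (Patient step.) If $\hat B<0$, then $(\hat A+\hat B/D,\,0)$ is an envelope of $U$. Its level function satisfies $Y\ge b$ and, with $\sigma=-\hat B/\hat A$,
\begin{align*}
P_aY'(s)\le Y(s)-1+\sigma\,\frac{K-Y(s)}{D}\le\Big(1-\frac1K\Big)Y(s).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $U\ge0$ and $U(g)=0$. Define $\xi$ by $P_aU'(s)=A'(\xi-1)+B'$, so that $P_aY'(s)=b+\xi-1$. By \eqref{eq:h} and the choice of $a$, we have $\xi\le h(s)$. Since $U(s)=h(s)+\gamma A'\xi+\hat B$,
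\begin{equation}\label{eq:sandwich}
\hat A\xi+\hat B\le U(s)\le\hat Ah(s)+\hat B .
\end{equation}
Together with $\hat B\le b+\gamma bA'=b\hat A$, this proves (i).

For (ii), put $A=\hat A+\hat B/D=1+\gamma A'(1-1/D)+(b+\gamma B')/D>0$. As $\hat B\le\hat Bh(s)/D$, the right inequality in \eqref{eq:sandwich} gives $U\le Ah$. Also $Y=b+U/A\ge b$. Writing $y=Y(s)-b$, the left inequality reads
\begin{align*}
\hat A\xi\le Ay-\hat B=\hat Ay-\hat B(1-y/D).
\end{align*}
Hence $\xi\le y+\sigma(K-Y(s))/D$, which is the first claimed inequality. The second follows from
\begin{align*}
\sigma\le\frac{\gamma A'-b}{\gamma A'+1}\le\frac{K-b}{K+1}<\frac DK .\tag*{\qedhere}
\end{align*}
\end{proof}

\begin{lemma}\label{lem:constant}
Let $\pi$ be $(u_b,\gamma)$-optimal.
\begin{enumerate}
\item[(i)] If $\eta\le b$, then $\big(1+\eta,\,(1+\eta)(b-\eta)\big)$ is an envelope of $U_\gamma$, and $T^\pi\le h+b-\eta$.
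\item[(ii)] If $\eta>b$, then $\big(K(1+\eta)/(D+\eta),\,0\big)$ is an envelope of $U_\gamma$, and
\begin{align*}
T^\pi\le K\ln\Big(1+\frac hb\Big),\qquad T^\pi-h\le\frac Kb\Big(\theta(\gamma)-\frac{Db}{D+b}\Big).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $U_\gamma$ vanishes at $g$ and is positive elsewhere, so $\pi$ stays at $g$. In each case the stated pair $(A,B)$ has $A\le K$ and is an envelope of the zero function. Substituting $\gamma=\eta/(1+\eta)$ shows that Lemma \ref{lem:step} maps the pair to itself, by an impatient step in (i) and a patient step in (ii). Value iteration from zero therefore shows that it is an envelope of $U_\gamma$. We may now apply Lemma \ref{lem:step} with $U'=U=U_\gamma$ and $Y'=Y$.

In (i), the function $U_\gamma/A\ge0$ differs from $Y$ by a constant. The drift bound gives $T^\pi\le U_\gamma/A\le h+b-\eta$.

In (ii), let $F=K\ln(Y/b)\ge0$. By concavity, $P_\pi F\le F+(K/Y)(P_\pi Y-Y)\le F-1$ off the goal. So $T^\pi\le F\le K\ln(1+h/b)$. Moreover $K-Y\le D$, so off the goal $Y-b\in[0,h]$ decreases in expectation by at least $1-\sigma=(1+b)/(1+\gamma A)$. Therefore $T^\pi-h\le D(\gamma A-b)/(1+b)$. Since $D\gamma A=K\theta(\gamma)$, the last claim follows.
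\end{proof}

\paragraph{A Lemma for the Lower Bounds.}
Let $K>1$ and $0<b<K$, and define
\begin{align*}
\ell_j=\frac bK\Big(\frac K{K-1}\Big)^{j-1},\qquad m_j=K(1-\ell_j),\qquad \kappa_j=\frac{\ell_j}{m_j+\ell_j}\qquad(1\le j\le n),
\end{align*}
where $n\ge2$ is an integer with $\ell_n\le1$. Then $m_j\ge1$ for $j<n$. The \textit{$(K,b,n)$-ladder} has states $y_0=g,y_1,\dots,y_n$ and $z_1,\dots,z_{n-1}$. Define distributions $\mu_0=\delta_g$ and $\mu_j=\kappa_j\delta_{z_j}+(1-\kappa_j)\mu_{j-1}$ for $1\le j<n$. The actions are:
\begin{itemize}
\item At $y_j$, $j\ge1$: \textit{walk} to $y_{j-1}$, or \textit{gamble}, drawing the next state from $\mu_{j-1}$.
\item At $z_j$: \textit{fast}, which moves to $y_j$ with probability $1/m_j$ and otherwise remains at $z_j$.
\end{itemize}
Every policy reaches $g$ with probability one, because $\mu_j(g)>0$ for all $j$.

\begin{lemma}\label{lem:ladder}
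Consider a distracting MDP that contains this ladder and has no further actions at $y_1,\dots,y_n$.
\begin{enumerate}
\item[(i)] For $j\ge1$, $h(y_j)\le1+K\ell_j-b$ and $h(z_j)\le1+K-b$.
\item[(ii)] Let $u$ be a state reward with $c(y_j)<\ell_jc(z_j)$ for $1\le j<n$. Suppose that $\pi$ stays at $g$, selects fast at every $z_j$, and is $(u,\gamma)$-optimal along a sequence $\gamma\to1$. Then $T^\pi(y_n)=n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $L=1+K-b=m_1+1$. We claim that $\mu_{j-1}(g)L\ge m_j+1$ for $1\le j\le n$. This is an equality for $j=1$. Assume it for some $j<n$. Since $m_j+\ell_j=m_j+1-m_j/K\ge(m_j+1)(K-1)/K$,
\begin{align*}
\mu_j(g)L\ge(1-\kappa_j)(m_j+1)\ge m_j+1-\frac{K\ell_j}{K-1}=m_{j+1}+1 ,
\end{align*}
which proves the claim. Now set $F(g)=0$, $F(z_j)=L$ and $F(y_j)=L-m_j=1+K\ell_j-b$. Under fast, $F$ decreases by exactly $1$ in expectation. Under gamble at $y_j$, its expected next value is $(1-\mu_{j-1}(g))L\le F(y_j)-1$. The drift bound gives $h\le F$ on the ladder.

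(ii) Along the sequence, $U_\gamma$ converges on the ladder to the finite expected total cost $U$ of $\pi$. The optimality equations give, in the limit, $U(g)=0$ and
\begin{align*}
U(z_j)=m_jc(z_j)+U(y_j),\qquad U(y_j)=c(y_j)+\min\{U(y_{j-1}),\ \mu_{j-1}U\},
\end{align*}
and the action of $\pi$ attains the minimum. We show by induction that $\mu_jU>U(y_j)$ for $1\le j<n$. Suppose that $\mu_{j-1}U\ge U(y_{j-1})$, which holds with equality for $j=1$. Then $U(y_j)=c(y_j)+U(y_{j-1})$, and
\begin{align*}
\mu_jU&\ge U(y_{j-1})+\kappa_j\big(m_jc(z_j)+c(y_j)\big)\\
&>U(y_{j-1})+\kappa_j\Big(\frac{m_j}{\ell_j}+1\Big)c(y_j)=U(y_j).
\end{align*}
No assumption on the signs of $c$ was used. Thus $\pi$ walks at $y_2,\dots,y_n$. Both actions at $y_1$ lead to $g$, so $T^\pi(y_n)=n$.
\end{proof}

\paragraph{Proof of Lemma \ref{lem:regret}}
\begin{proof}
The case $s=g$ is trivial. Otherwise write $b=D/(e-1)$, $T=h(s)+b$ and $\lambda=1-\alpha$. By Jensen's inequality, $\lambda V^\pi_\alpha(s)\ge\E^\pi_s\alpha^\tau\ge\alpha^T$.

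The policy $\beta$ is stationary and gain optimal, so it stays at $g$ and never uses the paying loop at $s_d$. Hence $\lambda V^\beta_\alpha(s)=\E^\beta_s\alpha^\tau$. Let $G=1-\lambda h/(1+\lambda(D-1))\ge0$. Then $G(g)=1$, and \eqref{eq:h} gives $\alpha P_aG\le G$ off the goal for every $a$. So $\E^\beta_s\alpha^\tau\le G(s)$, and
\begin{align*}
V^\beta_\alpha(s)-V^\pi_\alpha(s)\le\frac{1-\alpha^T}{\lambda}-\frac{h(s)}{1+\lambda(D-1)}\le\frac{2T}{2+\lambda(T-1)}-\frac{h(s)}{1+\lambda(D-1)} .
\end{align*}
With $\zeta=\lambda/(2-\lambda)$, the second inequality says that $\big(\frac{1-\zeta}{1+\zeta}\big)^T\ge\frac{1-T\zeta}{1+T\zeta}$. This is trivial if $T\zeta\ge1$. Otherwise it is $\operatorname{artanh}(T\zeta)\ge T\operatorname{artanh}\zeta$, which holds by convexity since $T\ge1$.

The right side of the display is at most $b=T-h(s)$ if and only if
\begin{align*}
h(s)(D-1)\big(2+\lambda(T-1)\big)\le T(T-1)\big(1+\lambda(D-1)\big).
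\end{align*}
The coefficients of $\lambda$ are ordered correctly because $h(s)\le T$. For the constant terms,
\begin{align*}
T(T-1)=(T-\tfrac12)^2-\tfrac14\ge4h(s)(b-\tfrac12)-\tfrac14=2h(s)(D-1)+2h(s)(2b-D)-\tfrac14,
\end{align*}
and $2h(s)(2b-D)\ge2\big(\frac2{e-1}-1\big)>\frac14$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:standard}}
\begin{proof}
(i) Take as core the state $s_0$ of Section 3 and its path, with $k=D-1$ and $q$ giving equality in \eqref{eq:coin}. The indicator reward ranks the two options by $\E\gamma^\tau$. So the coin is optimal, and it takes $1/q\ge\gamma^{-(D-2)}$ steps on average.

(ii) Take as core the $(D,2,n)$-ladder with $n=1+\lfloor(D-1)\ln(D/2)\rfloor$. Then $\ell_n\le(2/D)e^{(n-1)/(D-1)}\le1$. Lemma \ref{lem:ladder}(i) gives $h\le D-1$ on the core, and $h(y_j)<D\ell_j=\ell_jm_j/(1-\ell_j)$ for $j<n$. As $h(z_j)=m_j+h(y_j)$, this says that $h(y_j)<\ell_jh(z_j)$. For $u=-h$ we have $c=h$, and all optimal policies stay at $g$. Some policy is optimal along a sequence $\gamma\to1$, and Lemma \ref{lem:ladder}(ii) applies to it.
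\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}}
\begin{proof}
We use the case $d=D$ of Theorem \ref{thm:near}, which is proved independently below. Part (i) bounds the delay by $D/(e-1)$. Finite delay implies gain $1$, which is optimal. Lemma \ref{lem:regret} then bounds the Blackwell regret.

The lower bound is trivial for $D<6$. For $D\ge6$, let $C$ be the core built in the proof of Theorem \ref{thm:near}(ii). Before completing it, add the state $s_0$ of Section 3, with the two-step path $s_0,y_1,g$ and a coin with $q<1/2$. That proof is unaffected, and now $\gamma^*\ge q/(1-q)$. So for every $u$ there are a $\gamma$ and a $(u,\gamma)$-optimal $\pi$ that either does not stay at $g$, or has delay at least $(D-4)/(e-1)-2$ at some $s\in C$. Let $\alpha=\max\{\gamma^*,\gamma\}$.

In the first case $\pi$ never collects the reward $1$. Its regret at $g$ is at least $(1-r_d)/(1-\alpha)$, which exceeds $D$ if $q$ is close enough to $1/2$.

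In the second case, $\beta$ is at least as good at $\alpha$ as a policy attaining $h$, so $V^\beta_\alpha(s)\ge1/(1-\alpha)-h(s)$. From $s$, the policy $\pi$ never visits $s_d$. Its regret is therefore at least
\begin{align*}
\E^\pi_s\sum_{t<\tau}\alpha^t-h(s),
\end{align*}
which increases to its delay as $\alpha\to1$. There are finitely many policies and states on $C$, and $C$ does not depend on $q$. We may thus fix $q$, independently of $u$, so that this quantity is always within $1/2$ of the delay. Finally, $4/(e-1)+5/2<5$.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:eps}}
\begin{proof}
Let $J^\pi(s)=\E^\pi_s\sum_{t\ge0}\gamma^tc(S_{t+1})$, whose minimum over policies is $J=\min_aP_aU_\gamma$. Off the goal, $J\le A(h-1)+B$ for the envelope of Lemma \ref{lem:constant}. In case (i) this bound equals $H(c-H)$. In case (ii), $A\le H$, so it is at most $H(c-b)$. If $\pi$ can fail to reach $g$, it has an invariant distribution $\mu$ with $\mu(g)=0$. Then $\mu J^\pi=H\mu c$, so $\mu(J^\pi-J)\ge H\min\{H,b\}>\epsilon$, a contradiction.
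\end{proof}

\paragraph{Proof of Theorem \ref{thm:schedule}}
\begin{proof}
Here $K=D+b=eb$. Put $\gamma_0=\gamma_1$, and let $U_t(s)$ be the least expected value of $\sum_{k\ge t}\gamma_t\cdots\gamma_{k-1}c(S_k)$ given $S_t=s$. Following a policy that attains $h$ shows that $0\le U_t\le Kh$. We have $U_t=c+\gamma_t\min_aP_aU_{t+1}$, and at time $t$ the policy $\pi$ minimizes $P_aU_{t+1}$. In particular it stays at $g$.

Fix $N$. Starting from $(A_N,B_N)=(K,0)$, apply Lemma \ref{lem:step} backwards in time to obtain envelopes $(A_t,B_t)$ of $U_t$, with level functions $Y_t$. Whenever a step produces $A_t>K$, replace the envelope by $(K,0)$. This can only increase $Y_t$. Hence at each time $t<N$ we have, off the goal, either
\begin{align*}
P_\pi Y_{t+1}\le Y_t-1\quad\text{(impatient)},\qquad\text{or}\qquad Y_t\ge b\ \text{ and }\ P_\pi Y_{t+1}\le Y_t-Y_t/K\quad\text{(patient)}.
\end{align*}
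Define $\Psi$ on $[0,K]$ by $\Psi(0)=0$ and $\Psi'(y)=K/\max\{y,b\}$. It is concave, so in both cases
\begin{align*}
P_\pi\Psi(Y_{t+1})\le\Psi(Y_t)+\Psi'(Y_t)(P_\pi Y_{t+1}-Y_t)\le\Psi(Y_t)-1 .
\end{align*}
The drift bound gives $\E\min\{\tau,N\}\le\Psi(K)=2K$. Letting $N\to\infty$ proves the first claim.

Now let the schedule be nondecreasing. We show that all impatient steps come before all patient ones. Define $\bar A_N=K$ and
\begin{align*}
\bar A_t=1+\gamma_t\bar A_{t+1}+\frac{b-\gamma_t\bar A_{t+1}}D=\frac KD+\Big(1-\frac1D\Big)\gamma_t\bar A_{t+1}.
\end{align*}
By backward induction $\bar A_t\le\bar A_{t+1}\le K$, so $\gamma_t\bar A_{t+1}$ is nondecreasing in $t$. Let $t^*$ be the first $t<N$ at which it exceeds $b$, or $t^*=N$ if there is none. For $t^*\le t<N$ the step is patient and $(A_t,B_t)=(\bar A_t,0)$. For $t<t^*$, suppose that $A_{t+1}\le\bar A_{t+1}$. Then $\gamma_tA_{t+1}\le\gamma_t\bar A_{t+1}\le b$, so the step is impatient and $A_t=1+\gamma_tA_{t+1}\le\bar A_t$. By induction all steps before $t^*$ are impatient, and no envelope is replaced.

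Set $F_t=Y_t$ for $t<t^*$, and $F_t=K\ln(Y_t/b)\ge0$ for $t\ge t^*$. Since $K\ln(y/b)=K(1+\ln(y/K))\le y$, we have $F_t\le Y_t$ for all $t$. Thus $P_\pi F_{t+1}\le F_t-1$ off the goal for $t<t^*$. The same holds for $t^*\le t<N$ by concavity of the logarithm. Therefore $\E\min\{\tau,N\}\le F_0\le h+b$, and we let $N\to\infty$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:near}}
\begin{proof}
We first check the claims made about \eqref{eq:b}. The derivative of $(D+b)\ln(1+d/b)$ in $b$ is at most $\frac db-\frac{(D+b)d}{(d+b)b}\le0$. So the right side of \eqref{eq:b} minus the left decreases strictly from $+\infty$ to $-\infty$, and there is a unique root. It is homogeneous of degree one in $(d,D)$. The square root bounds follow from $x/(1+x)\le\ln(1+x)\le x$.

(i) If $\eta\le b$, use Lemma \ref{lem:constant}(i). Otherwise the delay at $s$ is at most $(D+b)\ln(1+h(s)/b)-h(s)$. This increases with $h(s)\in[0,D]$ and equals $b$ at $h(s)=d$.

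(ii) \textit{The core.} Let $(d',D',b')=(1-4/d)(d,D,b)$. This triple also satisfies \eqref{eq:b}, with $d'=d-4\ge2$ and $d'\le D'\le D-4$. Put $K=D'+b'$ and $n=\lfloor d'+b'\rfloor$, so that $2\le n\le K$. The $(K,b',n)$-ladder is well defined, because
\begin{align*}
K\ell_n\le b'e^{(n-1)/(K-1)}\le b'e^{(d'+b')/K}=d'+b'\le K .
\end{align*}
For each $1\le j<n$ add the following.
\begin{itemize}
\item A second action \textit{slow} at $z_j$, which moves to $g$ with probability $1/K$ and otherwise remains at $z_j$.
\item A state $x_j$ with two actions. \textit{Safe} moves to $y_j$. \textit{Risky} moves to $z_j$ with probability $\ell_j$ and otherwise to $g$.
\item A state $w_j$ whose only action moves to $x_j$ with probability $1/(1+d'+b'-K\ell_j)$ and otherwise remains at $w_j$.
\end{itemize}
By Lemma \ref{lem:ladder}(i), $h(y_n)\le d'+1$, $h(x_j)\le2+K\ell_j-b'$ and $h(w_j)\le d'+3$. So $y_n$ and all $w_j$ are within distance $d$ of the goal. Also $h\le D'+3\le D-1$ on the whole core, so the core can be completed.

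\textit{Every reward fails.} Fix $u$. We may assume that for every $\gamma$ all optimal policies stay at $g$, since otherwise the delay is infinite. Then $U_\gamma(g)=0$. Put
\begin{align*}
Q_j(\gamma)=\ell_jU_\gamma(z_j)-U_\gamma(y_j).
\end{align*}
At $x_j$, the value of $P_aU_\gamma$ for risky minus its value for safe is $Q_j(\gamma)$. At $z_j$, the value for slow minus the value for fast is
\begin{align*}
\Big(\frac1{m_j}-\frac1K\Big)U_\gamma(z_j)-\frac{U_\gamma(y_j)}{m_j}=\frac{Q_j(\gamma)}{m_j}.
\end{align*}

Suppose that $Q_j(\gamma)\le0$ for some $j$ and $\gamma$. Then some $(u,\gamma)$-optimal $\pi$ selects both risky at $x_j$ and slow at $z_j$, so
\begin{align*}
T^\pi(w_j)=(1+d'+b'-K\ell_j)+1+\ell_jK=d'+b'+2 .
\end{align*}
Its delay at $w_j$ is at least $b'-1$.

Otherwise $Q_j(\gamma)>0$ for all $j$ and $\gamma$. Then every optimal policy selects fast at every $z_j$, and $\gamma=0$ gives $c(y_j)<\ell_jc(z_j)$. Some policy $\pi$ is optimal along a sequence $\gamma\to1$. By Lemma \ref{lem:ladder}(ii), $T^\pi(y_n)=n>d'+b'-1$. Its delay at $y_n$ exceeds $b'-2$.
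\end{proof}

\paragraph{Proof of Theorem \ref{thm:interval}}
\begin{proof}
Let $\eta'<\eta''$ be the two horizons, and note that $d\theta/d\eta=D^2/(D+\eta)^2$. For the upper bound we use $u_b$ in one of three ways.
\begin{itemize}
\item If $\eta''\le D$, take $b=\eta''$. By Lemma \ref{lem:constant}(i) the delay is at most $\eta''-\eta'\le4\Theta$.
\item If $\eta'\ge D/2$, take $b=\eta'$. By Lemma \ref{lem:constant} the delay is at most $(D+b)\Theta/b\le3\Theta$.
\item Otherwise $\Theta\ge D/2-D/3$. Take $b=D/(e-1)\le4\Theta$ and use Theorem \ref{thm:main}.
\end{itemize}

For the lower bound let $m=(D-1)/2\ge1$, and put
\begin{align*}
f(\eta)=\frac{\eta+2m}{\eta+m}\in(1,2],\qquad\delta=\frac{f(\eta')-f(\eta'')}{f(\eta')+f(\eta'')}\in(0,1).
\end{align*}
Take as core Figure 1, with jump probabilities $1/m$ at $y$ and $1/(2m)$ at $z$, and with the lottery at $x_\pm$ leading to $z$ with probability $(1\pm\delta)/2$. Then $h\le2m=D-1$, and a wrong choice at $x_\pm$ causes delay $m\delta$. Fix $u$, and assume as before that its optimal policies at $\gamma'$ and $\gamma''$ stay at $g$. At these discount factors,
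\begin{align*}
U_\gamma(y)=\frac{m(1+\eta)}{\eta+m}c(y),\qquad U_\gamma(z)=\frac{2m(1+\eta)}{\eta+2m}c(z).
\end{align*}
If no wrong choice is optimal at $\gamma$, then $(1-\delta)U_\gamma(z)<2U_\gamma(y)<(1+\delta)U_\gamma(z)$. Hence $c(z)>0$ and $f(\eta)c(y)/c(z)\in(1-\delta,1+\delta)$. This cannot hold at both horizons, because $f(\eta')/f(\eta'')=(1+\delta)/(1-\delta)$. Finally, since $D/3\le m\le D$,
\begin{align*}
m\delta\ge\frac m4\big(f(\eta')-f(\eta'')\big)=\frac14\int_{\eta'}^{\eta''}\frac{m^2\,d\eta}{(\eta+m)^2}\ge\frac\Theta{36}.\tag*{\qedhere}
\end{align*}
\end{proof}

\paragraph{Proof of Theorem \ref{thm:laps}}
\begin{proof}
An MDP of finite diameter has a solution $\phi$ of the optimality equation $\rho+\phi=r+\max_aP_a\phi$ [13]. Normalize it so that $\min\phi=0$. Since $r\ge0$, we have $\phi\ge P_a\phi-\rho$ for every $a$. Following a fastest route from a minimizer of $\phi$ to a maximizer gives the known bound $\phi\le D\rho$ [2].

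Let $b=D+1$ and $u=\phi+br$. A $(u,\gamma)$-optimal $\pi$ maximizes $P_av$, where $v=(1-\gamma)u+\gamma\max_aP_av$. By monotonicity and contraction, $w\le v$ whenever
\begin{equation}\label{eq:sub}
w\le u+\eta\big(\max_aP_aw-w\big).
\end{equation}
Let $\mu$ be any invariant distribution of $\pi$. Then $\mu P_\pi v=\mu v=\mu u=\mu\phi+b\,\mu r$, and it suffices to bound $\mu r$ from below.

If $\eta\le b$, then $w=\phi+\eta\rho$ satisfies \eqref{eq:sub}, whose right side is $w+(b-\eta)r$. So $P_\pi v\ge\max_aP_aw\ge\phi+\rho-r$. Averaging over $\mu$ gives $\mu r\ge\rho/(b+1)=\rho/(D+2)$.

If $\eta>b$, then $w=(b/\eta)\phi+b\rho$ satisfies \eqref{eq:sub}, whose right side is $\phi+b\rho$. So $\mu\phi+b\,\mu r\ge b\rho$, and $\mu r\ge(b-D)\rho/b=\rho/(D+1)$.

For the example let $m=D-1\ge1$, and take states $z,y,x$ with $r=\mathbf 1_{\{x\}}$. At $z$, the action \textit{fast} moves to $y$ with probability $1/m$, and \textit{slow} moves to $x$ with probability $1/(m(m+1))$. Otherwise the agent remains at $z$. At $y$ it may \textit{wait} in place or \textit{go} to $x$. From $x$ it returns to $z$. The diameter is $m+1=D$. The policy (fast, go) has gain $\rho=1/(D+1)$. From $z$, every other policy has gain at most $1/(m(m+1)+1)=1/(D^2-D+1)$.

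Fix $u$, normalized so that $u(z)=0$. If $u(x)\ge(m+1)u(y)$, then slow is optimal at $\gamma=0$. Otherwise the long-run average of $u$ under (fast, go) is $(u(y)+u(x))/(m+2)<u(y)$. That policy is then worse than waiting at $y$ for all $\gamma$ near $1$. In both cases a policy other than (fast, go) is $(u,\gamma)$-optimal for some $\gamma$.
\end{proof}

\end{document}
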